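# A short proof of the identification bound for the 4S segment detection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 4S algorithm of Hao, Niu, Xiao and Zhang finds short signal segments, such as copy number variants, by clustering the large observations of a long sequence. Its main guarantee is a non-asymptotic bound on the probability that every signal segment is identified. We give a shorter proof of this bound. Identification fails only when a segment is missed, a segment is split, or two segments are merged, and each error forces a pattern whose probability is a single product. Adding the products proves the theorem in a slightly stronger form, with no auxiliary lemma and no case distinction on the segment lengths.

## 1 Introduction

A copy number variant (CNV) is a stretch of the genome that has been deleted or duplicated. In array data it appears as a short interval on which the measurements move away from a baseline. A useful detection method should report each such interval once and keep neighboring intervals apart.

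Methods for this task include circular binary segmentation (Olshen et al., 2004), likelihood ratio selection (Jeng et al., 2010), and screening and ranking (Niu & Zhang, 2012). Cai et al. (2012) treat an unspecified noise distribution. Hao et al. (2020) introduced the super scalable short segment (4S) algorithm, which thresholds the data and joins nearby exceedances. Their Theorem 1 bounds the probability that 4S identifies all signal segments. Their proof, the only one we know, introduces sufficient events about runs of non-exceedances and estimates them in a lemma. The lemma treats short and long segments separately. For long segments it decomposes according to the start of the first run, with a separate boundary case.

In this paper, we bound the errors of the algorithm directly. This has three advantages. First, the errors are the negation of the definition of identification, so there are no sufficient events to construct and justify. Second, a split is located at the right end of a detected segment, which is always an exceedance. This removes the first-run decomposition and its boundary case. Third, the same three products apply to segments of every length, so the two cases disappear.

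The probabilistic ingredients are not new. The ball painting language, the bound $1/2$ for a non-exceedance on a signal segment, and the division of a gap into blocks come from Hao et al. (2020), who also describe splitting and merging informally. Counting a run together with an adjacent symbol of the other kind is the classical declumping device (Arratia et al., 1990), and it appears in their lemma too. Counting clusters by their last exceedance underlies the runs estimator of the extremal index (Smith & Weissman, 1994). Our contribution is the shorter route from these ingredients to the theorem.

## 2 Method

### 2.1 Notations and the main idea

We observe

$$X_j=\mu_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{2.1}$$

As in Hao et al. (2020), the noises are independent and identically distributed, with distribution function $F$ and a continuous density symmetric about $0$. There are $K\ge1$ *signal segments* $I_k=[\ell_k,r_k]$, which are intervals of integers with $r_k<\ell_{k+1}-1$. We have $\mu_j=\nu_k\neq0$ on $I_k$, and $\mu_j=0$ outside $\mathcal I=\bigcup_k I_k$.

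Let $L_k=|I_k|$, and let $D_k=\ell_{k+1}-r_k-1$ be the length of the *gap* between $I_k$ and $I_{k+1}$. Write $L_{\min}$, $L_{\max}$ and $D_{\min}$ for the extreme values. Put $\nu_{\min}=\min_k|\nu_k|$ and $x_+=\max\{x,0\}$.

Given a threshold $c>0$, place a ball at each position $j$. It is black if $|X_j|>c$ and white otherwise. The colors are independent. The main idea is that each error of the algorithm leaves one of the three patterns in Figure 1.

$$
\underbrace{\circ\circ\circ\circ\circ\,\circ}_{\text{miss, on }I_k}
\qquad\qquad
\underbrace{\circ\bullet[\,\bullet\circ\circ\,\circ\,]\circ\bullet}_{\text{split, on }I_k}
\qquad\qquad
\underbrace{[\circ\bullet\circ]\,[\circ\bullet\circ]\,[\bullet\circ\circ]}_{\text{merge, on a gap}}
$$

*Figure 1: The three patterns when three white balls separate detected segments. Left: no black ball. Middle: a black ball followed by three white balls. Right: a black ball in every block of three.*

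### 2.2 Algorithm

The 4S algorithm has parameters $c>0$ and integers $d\ge1$, $h\ge0$.

**Step 1: thresholding.** List the positions of the black balls in increasing order.

**Step 2: completion.** Cut the list wherever two consecutive entries differ by more than $d$. Replace each piece by the interval from its first entry to its last.

**Step 3: clean up.** Discard the intervals of length at most $h$.

The remaining intervals are the *detected segments*, and their union is $\hat{\mathcal I}_{c,d,h}$. We take $h=0$, so nothing is discarded. Thus every black ball lies in a detected segment, each detected segment begins and ends with a black ball, and none contains $d$ consecutive white balls.

Step 2 is the rule that Hao et al. (2020) use in their implementation (their Section 2.4) and in their proofs. The description in their Section 2.2 differs by one, as it also joins black balls at distance $d+1$. That variant is Step 2 with parameter $d+1$, so Theorem 1 covers it after replacing $d$ by $d+1$. Without this replacement, the bound is false for the variant (Example 3).

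### 2.3 Theory: consistency

An estimator *identifies* $\mathcal I$ if every signal segment meets exactly one detected segment, and no detected segment meets two signal segments. There are therefore three ways to fail:

- a *miss*: some $I_k$ meets no detected segment;
- a *split*: some $I_k$ meets at least two detected segments;
- a *merge*: some detected segment meets at least two signal segments.

The three terms of (2.2) correspond to these errors, in this order.

**Theorem 1.** *Let $c=\nu_{\min}$, $d\ge1$, $h=0$ and $\beta'=P(|\varepsilon_1|\le c)=2F(\nu_{\min})-1$. The probability that $\hat{\mathcal I}_{c,d,h}$ fails to identify $\mathcal I$ is at most*

$$\sum_{k=1}^K2^{-L_k}+\sum_{k=1}^K(L_k-d-1)_+\,2^{-d-1}+\sum_{k=1}^{K-1}(1-\beta'^d)^{\lfloor D_k/d\rfloor}. \tag{2.2}$$

*In particular, $\mathcal I$ is identified with probability at least*

$$1-K\max\{\tfrac12(L_{\max}-d+2),1\}\,2^{-\min\{d,L_{\min}\}}-(K-1)(1-\beta'^d)^{\lfloor D_{\min}/d\rfloor}. \tag{2.3}$$

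The last terms are zero when $K=1$, and $0^0=1$. Statement (2.3) is Theorem 1 of Hao et al. (2020), where $\beta'$ is written $\beta'_{\min}$.

**Corollary 1.** *In the setting of Theorem 1, the probability of identification tends to one if $K2^{-L_{\min}}\to0$, $KL_{\max}2^{-d}\to0$ and $\beta'^d\lfloor D_{\min}/d\rfloor-\log K\to\infty$.*

The corresponding corollary of Hao et al. (2020) omits the factor $\beta'^d$, which is needed. For fixed $\beta'<1$, $K=2$, $L_1=L_2=d$ and $D_1=d^2$, the last term of (2.3) tends to one as $d\to\infty$.

## 3 Numerical Studies

The following examples are direct calculations. The proof of Theorem 1 does not use them.

**Example 1 (Comparison).** Take the lengths $8,16,24,32,40$ and $d=9$ from the simulations of Hao et al. (2020). The first two sums in (2.2) total $0.074$, while the corresponding term of (2.3) is $0.322$. Most of the gain comes from keeping the individual lengths: their lemma, summed over the five segments, gives $0.086$.

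**Example 2 (Sharpness).** Let $K=1$ and $\nu_1=c=1$, with noise density $(1-|x|)_+$. If $L=L_1$ satisfies $d+2\le L\le2d+2$, the failure probability is exactly

$$(L-d-2)\,2^{-d-1}+2^{1-L}.$$

The bound (2.2) exceeds this by less than $2^{-d-1}$. For $L=2d$ their ratio tends to one as $d\to\infty$, so the coefficient $2^{-d-1}$ cannot be improved by a constant factor.

**Example 3 (The completion rule).** Take standard normal noise, $I_1=[1,5]$, $I_2=[11,15]$, $\nu_1=\nu_2=c=3$ and $d=5$. Since $1-\beta'<0.003$, the value of (2.3) exceeds $1-2\cdot2^{-5}-5(0.003)>0.92$. Balls $5$ and $11$ are both black with probability at least $1/4$. A rule that joins black balls at distance $d+1$ then merges $I_1$ and $I_2$, so it succeeds with probability at most $3/4$.

## 4 Discussion

The identification bound for 4S is a union bound over three errors. Its one delicate constant is the factor $1/2$ multiplying $L_{\max}$ in (2.3), which a plain count of white runs would lose. In our proof it is supplied by the black ball that ends a detected segment.

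The proof of (2.2) uses the noise density only through $P(\varepsilon_1>0)=P(\varepsilon_1<0)=1/2$. Hence (2.2) holds for any independent and identically distributed noise with this property and any $0<c\le\nu_{\min}$, with $\beta'=P(|\varepsilon_1|\le c)$. We have not addressed false positives in the background, which Hao et al. (2020) control by separate arguments.

## 5 Appendix

**Proof of Theorem 1.**
Let $\pi_k$ be the probability that a given ball of $I_k$ is white. Since $c\le|\nu_k|$, the ball is black whenever its noise has the sign of $\nu_k$. Hence $\pi_k\le1/2$.

*Miss.* If $I_k$ is missed, all its balls are white. This has probability $\pi_k^{L_k}\le2^{-L_k}$.

*Split.* If $I_k$ meets two detected segments, let $j$ be the right end of the earlier one. Then $j\ge\ell_k$, and the next black ball lies in $(j+d,r_k]$, because the later segment starts no later than $r_k$. So, for one of the $(L_k-d-1)_+$ positions with $\ell_k\le j<r_k-d$, ball $j$ is black and the next $d$ balls are white. For each such position this has probability

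$$(1-\pi_k)\pi_k\cdot\pi_k^{d-1}\le\tfrac14\cdot2^{-(d-1)}=2^{-d-1}.$$

*Merge.* A detected segment that meets two signal segments covers some gap, say the $k$th. Fix $\lfloor D_k/d\rfloor$ disjoint blocks of $d$ consecutive positions in that gap. If the gap is covered, each block contains a black ball. This has probability $(1-\beta'^d)^{\lfloor D_k/d\rfloor}$.

Adding these bounds gives (2.2). Then (2.3) follows from $D_k\ge D_{\min}$ and

$$2^{-L_k}+(L_k-d-1)_+2^{-d-1}\le\{1+\tfrac12(L_{\max}-d)_+\}\,2^{-\min\{d,L_{\min}\}},$$

since the factor in braces equals $\max\{\tfrac12(L_{\max}-d+2),1\}$. $\square$

**Proof of Corollary 1.**
By $1-x\le e^{-x}$, the sum (2.2) is at most $K2^{-L_{\min}}+KL_{\max}2^{-d}+K\exp(-\beta'^d\lfloor D_{\min}/d\rfloor)$. $\square$

**Calculation for Example 2.**
The balls of $I_1$ are fair coins, and all other balls are almost surely white. Three detected segments would need at least $2d+3$ positions, so there are at most two. There are two, with the first ending at $j$, exactly when ball $j$ is black, the next $d$ balls are white, and one of the remaining $t=r_1-j-d$ balls of $I_1$ is black. These events are disjoint from each other and from a miss. The failure probability is therefore

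$$2^{-L}+\sum_{t=1}^{L-d-1}2^{-d-1}(1-2^{-t})=(L-d-2)\,2^{-d-1}+2^{1-L}.\qquad\square$$
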